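\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\SKL}{\operatorname{SKL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DL}{\Delta_\Lambda}
\newcommand{\DT}{\Delta_\Theta}

\begin{document}

\title{Short Proofs of Density and Graph Convergence for the Combined
Smoothing Spline and Conditional Gaussian Graphical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate density can be estimated by fitting a smoothing spline ANOVA (SS ANOVA) model to a few coordinates and a sparse conditional Gaussian graphical model (cGGM) to the others. Luo, Liu and Wang (2019) derived a convergence rate for this estimator from a support recovery theorem. We obtain their rate directly from the stationarity equations and one scalar inequality. The proof needs no incoherence condition and removes one term from the bound. We also revisit the support recovery theorem. We show by examples that it is false as printed, and give a short proof of a corrected version. An exact bilinear identity and the intermediate value theorem replace the primal-dual witness, the third derivative bounds and Brouwer's theorem. The required sample size is quadratic in the maximum degree, where it was quartic.
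\end{abstract}

\section{Introduction}

Nonparametric density estimators are flexible but limited to a few variables, while Gaussian graphical models handle many variables under a rigid distributional assumption. \citet{llw}, henceforth LLW, combined the two. They estimate the density of a short vector $\bm X$ by the penalized pseudo likelihood of \citet{jeon} and \citet{gu}, and the conditional density of a long vector $\bm Y$ by an $\ell_1$-penalized cGGM \citep{sohn,wytock,yuan}. Their theory leads up to a convergence rate for the joint density, their Theorem 3. Four lemmas give elementwise error bounds and support recovery (Theorem 1). These give Frobenius bounds, which a fifth lemma on matrix inversion converts into a Kullback-Leibler (KL) bound (Theorem 2). The rate for the spline is quoted from \citet{gu}.

Most of the work in this chain is in support recovery. Following \citet{wytock}, LLW use the primal-dual witness method \citep{wainwright,ravikumar}. One solves a problem restricted to the true support, bounds a Taylor remainder by third derivatives and a Neumann series, locates the restricted solution by Brouwer's theorem, and checks dual feasibility. \citet{li} extended the method to general losses. The sharper analysis of the graphical lasso by \citet{graczyk} also uses a witness and Brouwer's theorem. For estimation alone, \citet{yuan} obtained Frobenius bounds for the cGGM without incoherence. They prove local restricted strong convexity on a cone, and need both penalties to dominate the noise. The work closest to ours in method is \citet{huang}. They bound the symmetrized Bregman divergence of a penalized estimator by pairing its stationarity equations with its error. They also study selection along a path that scales the noise and the penalty, with incoherence assumed throughout a neighborhood of the truth. We borrow both ideas.

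Our purpose is to shorten these proofs. For the density rate, we solve the stationarity equations for the fitted mean and covariance and substitute into the KL divergence. This gives an inequality valid on the whole parameter space, so no support recovery, cone condition or Taylor expansion is needed. We also prove the bound for the spline, and so obtain Theorem 3 of LLW in full. For support recovery, we note that the linearization error of the gradient is exactly bilinear in the change of the gradient and the change of the parameter. At a minimizer the first factor is small automatically. The two proofs are independent apart from a Gaussian tail bound. This independence is useful because Theorem 1 of LLW requires corrections, whereas their Theorem 3 does not.

Section \ref{sec:model} describes the estimator and Section \ref{sec:theory} states the results. Appendix \ref{app:proofs} contains the proofs, which cite only general concentration and contraction inequalities. Appendix \ref{app:examples} explains the corrections to Theorem 1.

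\section{Estimation with SS ANOVA and cGGM}\label{sec:model}

\subsection{The Semiparametric Model}

Let $\bm X$ have $d$ coordinates and density $f_0=e^{\eta_0}\rho$ on $\mathcal X$. Here $\rho$ is a known density and $\eta_0$ lies in a reproducing kernel Hilbert space $\mathcal H$ with a squared seminorm $J$. Let $\bm Y$ have $p\ge2$ coordinates. For a $p\times p$ matrix $\Lambda\succ0$ and a $d\times p$ matrix $\Theta$, write
\[
\Gamma=(\Lambda,\Theta^T)^T,\qquad \Sigma=\Lambda^{-1},\qquad B=-\Theta\Sigma .
\]
The cGGM with parameter $\Gamma$ is $\bm Y|\bm X=\bx\sim \mathrm N(B^T\bx,\Sigma)$. A subscript $0$ marks true values and a hat marks estimates. The rows of $X$ and $Y$ hold $n$ independent observations, and $S_{xx}=X^TX/n$, $S_{xy}=X^TY/n$, $S_{yy}=Y^TY/n$.

\subsection{Penalized Likelihood and Stationarity Equations}

The estimate of the marginal density is $\hat f\propto e^{\hat\eta}\rho$, where $\hat\eta$ minimizes
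\begin{equation}\label{eq:spline}
F(\eta)=\frac1n\sum_{i=1}^ne^{-\eta(\bm X_i)}+\int\eta\rho+\frac{\lambda_1}2J(\eta)
\end{equation}
over $\mathcal H$. The estimate $\hat\Gamma$ minimizes the convex function $l_2+\pen$, where
\[
l_2(\Gamma)=-\log|\Lambda|+\tr(S_{yy}\Lambda+2S_{xy}^T\Theta+\Sigma\Theta^TS_{xx}\Theta),\qquad
\pen(\Gamma)=\lambda_2\sum_{i\ne j}|\Lambda_{ij}|+\lambda_3\sum_{i,j}|\Theta_{ij}| .
\]
Subscripts $\Lambda$ and $\Theta$ denote the two blocks of any matrix shaped like $\Gamma$. The gradient is
\begin{equation}\label{eq:grad}
\nabla_\Lambda l_2=S_{yy}-\Sigma-B^TS_{xx}B,\qquad \nabla_\Theta l_2=2S_{xy}-2S_{xx}B,
\end{equation}
and the minimizers are characterized by
\begin{equation}\label{eq:kkt}
\nabla l_2(\hat\Gamma)+A=0\quad\text{for some subgradient }A\in\partial\pen(\hat\Gamma).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Notation and Assumptions}

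The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are elementwise, and $\ip UW=\tr(U^TW)$. The maximum absolute column sum, maximum absolute row sum, spectral norm and Frobenius norm are $\mn\cdot_1$, $\mn\cdot_\infty$, $\mn\cdot_2$ and $\mn\cdot_F$. Let $S$ be the support of $\Gamma_0$, $\bar S$ its complement, and $\gamma$ the largest number of nonzero entries in a column of $\Gamma_0$. The Hessian $H_0=\nabla^2l_2(\Gamma_0)$ acts on matrices whose $\Lambda$ block is symmetric. For $\tau>2$ put
\[
L=\tau\log(pd)+\log4,\quad \pi_\tau=p^{-(\tau-2)}+(pd)^{-(\tau-1)},\quad
\lambda=\max\{\lambda_2,\lambda_3\},\quad r=\min\{\lambda_2,\lambda_3\}/\lambda .
\]
From LLW we keep the elementwise constants
\[
C_\sigma=\max_j\Sigma_{0,jj},\qquad C_X^2=\max_k(S_{xx})_{kk},\qquad
C_\Theta=\norm{\Theta_0}_\infty,\qquad \kappa_H=\norm{H_0^{-1}}_\infty .
\]
Theorem \ref{thm:1} also uses $C_\mu^2=\max_j(B_0^TS_{xx}B_0)_{jj}$ and
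\[
\kappa=\mn{(H_{0,SS})^{-1}}_\infty,\qquad \kappa_\Sigma=\mn{\Sigma_0}_1,\qquad
\kappa_\Theta=\mn{\Theta_0}_1,\qquad C_R=\kappa_\Sigma(1+\kappa_\Sigma\kappa_\Theta/2).
\]
The assumptions are numbered as in LLW.

\begin{assumption}\label{a1}
Given $\bm X$, the vector $\bm Y$ follows the cGGM with parameter $\Gamma_0$.
\end{assumption}
\begin{assumption}\label{a2}
For each $j$, the columns of $X$ indexed by $\{k:\Theta_{0,kj}\neq0\}$ are linearly independent.
\end{assumption}
\begin{assumption}\label{a3}
$\mn{H_{0,\bar SS}(H_{0,SS})^{-1}}_\infty\le1-\alpha$, where $0<\alpha<1$.
\end{assumption}
\begin{assumption}\label{a4}
The eigenvalues of $\Lambda_0$ lie in a fixed interval $[C_L,C_U]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a5}
$J(\eta_0)$ is finite, and the form $V(h)=\int h^2\rho$ is completely continuous relative to $J$.
\end{assumption}

Assumption \ref{a5} provides a basis $\{\phi_\nu\}$ and numbers $0\le\rho_\nu\uparrow\infty$ such that $h=\sum h_\nu\phi_\nu$ has $V(h)=\sum h_\nu^2$ and $J(h)=\sum\rho_\nu h_\nu^2$. Write $\eta_0=\sum\eta_{\nu,0}\phi_\nu$.

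\begin{assumption}\label{a6}
(a) For some $\beta>0$ and $s>1$, we have $\rho_\nu>\beta\nu^s$ for all large $\nu$.
(b) For some constants $b$ and $C_\eta$, we have $|\hat\eta-\eta_0|\le b$ and $e^{-\eta_0}\le C_\eta$ on $\mathcal X$.
(c) $\sum\rho_\nu^q\eta_{\nu,0}^2$ is finite for some $q\in[1,2]$.
\end{assumption}

Part (b) retains only a portion of the corresponding assumption of LLW. In particular, we do not need their fourth moment condition on the $\phi_\nu$.

\subsection{Consistency of the Parameter Estimates}

The first theorem is conditional on $X$ and allows any $p$ and $d$.

\begin{theorem}\label{thm:1}
Let Assumptions \ref{a1}--\ref{a3} hold. Take any $C_0\ge6C_\sigma+4\sqrt{C_\sigma}\max\{C_X,C_\mu\}$ and put $\delta=C_0\sqrt{L/n}$. Suppose that $\lambda=8\delta/\alpha$, $r\ge1-\alpha/2$, and
\begin{equation}\label{eq:n1}
n\ge\max\big\{2,\ 4C_0^2C_R^2\kappa^2\gamma^2(1+8/\alpha)^4\big\}L .
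\end{equation}
Then, with probability greater than $1-\pi_\tau$, a minimizer $\hat\Gamma$ exists and every minimizer satisfies:
\begin{enumerate}
\item $\norm{\hat\Gamma-\Gamma_0}_\infty\le2\kappa(1+8/\alpha)\delta$.
\item $\hat\Gamma$ vanishes on $\bar S$, and $\hat\Gamma_{ij}$ has the sign of $\Gamma_{0,ij}$ whenever $|\Gamma_{0,ij}|>2\kappa(1+8/\alpha)\delta$.
\end{enumerate}
\end{theorem}

Summing squares over the support gives the Frobenius bounds corresponding to Corollary 1 of LLW.

\medskip\noindent\textbf{Remark 1:} Theorem 1 of LLW requires $n$ of order $\gamma^4L$, against $\gamma^2L$ here. As printed, it allows every $r$, takes $C_0$ independent of $\Theta_0$, and has $\kappa_H$ in place of $\kappa$. Each of these three features makes it false, as Appendix \ref{app:examples} shows. Their statement also has elementwise norms in place of $\kappa_\Sigma$ and $\kappa_\Theta$, although their proof uses them as operator norms. To treat positive penalties with a smaller $r$, replace $X$ by $(\lambda_2/\lambda_3)X$. This makes the two penalties equal, and the hypotheses then refer to the rescaled design.

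\subsection{Convergence Rates for the Density Estimate}

LLW measure the error of the joint density by
\[
D=\SKL+(V+\lambda_1J)(\hat\eta-\eta_0),
\]
where $\SKL$ is the symmetrized conditional KL divergence
\[
\SKL=\int \mathrm{KL}\big(f_0(\cdot|\bx),\hat f(\cdot|\bx)\big)f_0(\bx)\,d\bx
+\int \mathrm{KL}\big(\hat f(\cdot|\bx),f_0(\cdot|\bx)\big)\hat f(\bx)\,d\bx .
\]
Like them, we assume that $\bx^T\bx$ has finite mean under $f_0$ and $\hat f$, and we let $C_m$ bound both means. Now $n\to\infty$, and $p$ and $\Gamma_0$ may vary with $n$. The number $\tau$ and the model $(d,\mathcal H,\rho,\eta_0)$ for $\bm X$ are fixed. The symbol $\cO$ hides the constants in the assumptions and upper bounds on $C_X$, $C_\Theta$, $\kappa_H$ and $C_m$. All of these are also absorbed in the rates of LLW.

\begin{theorem}\label{thm:2}
Let Assumptions \ref{a1} and \ref{a4} hold, and suppose that $\lambda_2,\lambda_3\ge0$ and
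\begin{equation}\label{eq:n2}
n\ge1000\max\{\gamma^4,p\}L,\qquad \lambda=\cO(\sqrt{L/n}).
\end{equation}
Then $\SKL=\cO(n^{-1}p^2\log pd)$ with probability at least $1-\pi_\tau/2$.
\end{theorem}

\begin{theorem}\label{thm:3}
Suppose in addition that Assumptions \ref{a5} and \ref{a6} hold and $\lambda_1\to0$. Then, with probability greater than $1-\pi_\tau$,
\[
D=\cO\big(n^{-1}p^2\log pd+n^{-1}\lambda_1^{-1/s}+\lambda_1^q\big).
\]
\end{theorem}

\noindent\textbf{Remark 2:} This contains Theorem 3 of LLW for every ratio of $\lambda_2$ to $\lambda_3$. Their $\lambda$ is $\cO(\sqrt{L/n})$, and their sample size condition entails
\[
n\ge12800\,(40\kappa_HC_\sigma/C_L)^2\max\{\gamma^4,p\}L .
\]
Since $\kappa_HC_\sigma\ge C_L$ by \eqref{eq:kappa} below, \eqref{eq:n2} follows. Their bound has the additional term $(n^{-1}p\log pd)^{5/2}$. They also require Assumptions \ref{a2} and \ref{a3} and $n\lambda_1^{2/s}\to\infty$.

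\begin{thebibliography}{99}
\bibitem[Bartlett et al.(2005)]{bartlett} Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \emph{Annals of Statistics} 33, 1497--1537.
\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann} B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\bibitem[Davidson and Szarek(2001)]{davidson} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366. North-Holland.
\bibitem[Graczyk et al.(2025)]{graczyk} Graczyk, P., Ko{\l}odziejek, B., Nakashima, H. and Wilczy\'nski, M. (2025). From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353.
\bibitem[Gu(2013)]{gu} Gu, C. (2013). \emph{Smoothing Spline ANOVA Models}, 2nd edition. Springer.
\bibitem[Huang and Zhang(2012)]{huang} Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research} 13, 1839--1864.
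\bibitem[Jankov\'a and van de Geer(2015)]{jankova} Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electronic Journal of Statistics} 9, 1205--1229.
\bibitem[Jeon and Lin(2006)]{jeon} Jeon, Y. and Lin, Y. (2006). An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. \emph{Statistica Sinica} 16, 353--374.
\bibitem[Laurent and Massart(2000)]{laurent} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.
\bibitem[Ledoux and Talagrand(1991)]{ledoux} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Li et al.(2015)]{li} Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2015). Sparsistency of $\ell_1$-regularized $M$-estimators. \emph{Proceedings of AISTATS}.
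\bibitem[Luo, Liu and Wang(2019)]{llw} Luo, R., Liu, A. and Wang, Y. (2019). Combining smoothing spline with conditional Gaussian graphical model for density and graph estimation. arXiv:1904.00204.
\bibitem[Ravikumar et al.(2011)]{ravikumar} Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics} 5, 935--980.
\bibitem[Sohn and Kim(2012)]{sohn} Sohn, K.-A. and Kim, S. (2012). Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. \emph{Proceedings of AISTATS}.
\bibitem[Wainwright(2009)]{wainwright} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory} 55, 2183--2202.
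\bibitem[Wytock and Kolter(2013)]{wytock} Wytock, M. and Kolter, J. Z. (2013). Sparse Gaussian conditional random fields: algorithms, theory, and application to energy forecasting. \emph{Proceedings of ICML}.
\bibitem[Yuan and Zhang(2014)]{yuan} Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model estimation. \emph{IEEE Transactions on Information Theory} 60, 1673--1687.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs of the Theorems}\label{app:proofs}

Put $E=Y-XB_0$, $W_y=E^TE/n-\Sigma_0$ and $W_x=X^TE/n$. Given $X$, the rows of $E$ are independent $\mathrm N(0,\Sigma_0)$ vectors.

\begin{lemma}[Noise]\label{lem:noise}
If $n\ge2L$, then with probability at least $1-3\pi_\tau/8$ given $X$,
\[
\norm{W_y}_\infty\le6C_\sigma\sqrt{L/n},\qquad
\norm{W_x}_\infty\le2C_X\sqrt{C_\sigma L/n},\qquad
\norm{B_0^TW_x}_\infty\le2C_\mu\sqrt{C_\sigma L/n}.
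\]
\end{lemma}

\begin{proof}
The entries of $W_x$ and $B_0^TW_x$ are centered Gaussians with variances at most $C_X^2C_\sigma/n$ and $C_\mu^2C_\sigma/n$. Each violates its bound with probability at most $2e^{-2L}$. By the identity $4xy=(x+y)^2-(x-y)^2$, an entry of $W_y$ has the form $v_+(\xi_+/n-1)-v_-(\xi_-/n-1)$, where $\xi_\pm\sim\chi_n^2$, $v_\pm\ge0$ and $v_++v_-\le C_\sigma$. We have $|\chi_n^2/n-1|\le2\sqrt{t/n}+2t/n$ with probability at least $1-2e^{-t}$ \citep[Lemma 1]{laurent}. For $t=2L\le n$ this bound is at most $6\sqrt{L/n}$. The total failure probability is at most $(6p^2+2pd)e^{-2L}\le3\pi_\tau/8$, because $e^{-2L}\le(pd)^{-\tau}/16$.
\end{proof}

For a direction $\Delta$ put $\Psi=\DT+B_0\DL$. The derivatives of $\Sigma$ and $B$ at $\Gamma_0$ in this direction are $-\Sigma_0\DL\Sigma_0$ and $-\Psi\Sigma_0$. Hence \eqref{eq:grad} gives
\begin{gather}
(H_0\Delta)_\Lambda=(\Sigma_0\DL+B_0^TS_{xx}\Psi)\Sigma_0+(S_{xx}\Psi\Sigma_0)^TB_0,\qquad
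(H_0\Delta)_\Theta=2S_{xx}\Psi\Sigma_0,\label{eq:H}\\
\ip\Delta{H_0\Delta}=\tr(\Sigma_0\DL\Sigma_0\DL)+2\tr(\Sigma_0\Psi^TS_{xx}\Psi).\label{eq:form}
\end{gather}
Thus $H_0\succeq0$, and $H_{0,SS}\succ0$ under Assumption \ref{a2}.

\subsection{Parameter Estimation}

\begin{lemma}[Exact linearization]\label{lem:id}
For any $\Gamma$ with $\Lambda\succ0$, put $\Delta=\Gamma-\Gamma_0$ and $g=\nabla l_2(\Gamma)-\nabla l_2(\Gamma_0)$. Then
\[
\norm{H_0\Delta-g}_\infty\le C_R\norm g_\infty\mn\Delta_1 .
\]
\end{lemma}

\begin{proof}
The second moment matrix of the model satisfies
\[
M(\Gamma)=\begin{pmatrix}\Sigma+B^TS_{xx}B&B^TS_{xx}\\S_{xx}B&S_{xx}\end{pmatrix},\quad
M(\Gamma)\Gamma=\begin{pmatrix}I\\0\end{pmatrix},\quad
M(\Gamma_0)-M(\Gamma)=\begin{pmatrix}g_\Lambda&g_\Theta^T/2\\g_\Theta/2&0\end{pmatrix}.
\]
The middle identity gives $M(\Gamma_0)\Delta=\{M(\Gamma_0)-M(\Gamma)\}\Gamma$, that is,
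\begin{equation}\label{eq:blocks}
\Sigma_0\DL+B_0^TS_{xx}\Psi=g_\Lambda\Lambda+\tfrac12g_\Theta^T\Theta,\qquad S_{xx}\Psi=\tfrac12g_\Theta\Lambda .
\end{equation}
Substitute into \eqref{eq:H}, using $\Lambda\Sigma_0=I+\DL\Sigma_0$ and $\Theta\Sigma_0=-B_0+\DT\Sigma_0$:
\[
(H_0\Delta-g)_\Lambda=(g_\Lambda\DL+\tfrac12g_\Theta^T\DT)\Sigma_0+\tfrac12(g_\Theta\DL\Sigma_0)^TB_0,\qquad
(H_0\Delta-g)_\Theta=g_\Theta\DL\Sigma_0 .
\]
The claim follows from $\norm{UW}_\infty\le\norm U_\infty\mn W_1$ and $\mn{B_0}_1\le\kappa_\Theta\kappa_\Sigma$.
\end{proof}

Without covariates, \eqref{eq:blocks} is the resolvent identity, which also underlies the de-sparsified graphical lasso of \citet{jankova}. Step 1 below adapts a known argument for the linear lasso \citep[Chapter 7]{buhlmann}. The family $F_t$ is an unconstrained variant of the path of \citet{huang}.

\begin{proof}[Proof of Theorem \ref{thm:1}]
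The blocks of $G=\nabla l_2(\Gamma_0)$ are $W_y+B_0^TW_x+W_x^TB_0$ and $2W_x$. We work on the event of Lemma \ref{lem:noise}, where $\norm G_\infty\le\delta$. For $0\le t\le1$ define the convex function
\[
F_t(\Gamma)=l_2(\Gamma)-(1-t)\ip G\Gamma+t\pen(\Gamma_S)+\pen(\Gamma_{\bar S}).
\]
Then $\Gamma_0$ minimizes $F_0$, and $F_1=l_2+\pen$. Let $\mathcal B'$ and $\mathcal B$ be the closed $\mn\cdot_1$-balls around $\Gamma_0$ with radii
\[
\epsilon'=\gamma\kappa(\lambda+2\delta),\qquad \epsilon=\frac{\delta}{C_R(\lambda+\delta)} .
\]
Condition \eqref{eq:n1} gives $2\gamma\kappa(\lambda+\delta)\le\epsilon$, so $\epsilon'<\epsilon$. Also $\epsilon<1/\kappa_\Sigma\le\lambda_{\min}(\Lambda_0)$, so $\Lambda\succ0$ on $\mathcal B$.

\smallskip\noindent\emph{Step 1. If a minimizer $\Gamma_0+\Delta$ of $F_t$ lies in $\mathcal B$, then $\Delta_{\bar S}=0$ and $\norm\Delta_\infty\le\kappa(\lambda+2\delta)$. In particular it lies in $\mathcal B'$.}

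Stationarity reads $g+tG+A=0$, where $\norm A_\infty\le\lambda$ and $\ip{A_{\bar S}}{\Delta_{\bar S}}\ge r\lambda\norm{\Delta_{\bar S}}_1$. Hence $\norm g_\infty\le\lambda+\delta$. Lemma \ref{lem:id} gives $\norm{H_0\Delta-g}_\infty\le\delta$, and therefore
\[
\norm{H_0\Delta+A}_\infty\le2\delta .
\]
Let $\Xi$ be supported on $S$ with $(H_0\Xi)_S=(H_0\Delta)_S$. Then $\norm\Xi_\infty\le\kappa(\lambda+2\delta)$, and Assumption \ref{a3} gives $\norm{(H_0\Xi)_{\bar S}}_\infty\le(1-\alpha)(\lambda+2\delta)$. Consequently
\begin{align*}
0\le\ip{\Delta-\Xi}{H_0(\Delta-\Xi)}&=\ip{\Delta_{\bar S}}{(H_0\Delta-H_0\Xi)_{\bar S}}\\
&\le\{-r\lambda+2\delta+(1-\alpha)(\lambda+2\delta)\}\norm{\Delta_{\bar S}}_1
\le-2\alpha\delta\norm{\Delta_{\bar S}}_1,
\end{align*}
since $r\ge1-\alpha/2$ and $\alpha\lambda=8\delta$. So $\Delta_{\bar S}=0$, and then $\Delta=\Xi$.

\smallskip\noindent\emph{Step 2. $F_1$ has a minimizer, and all its minimizers lie in $\mathcal B$.}

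The function $\varphi(t)=\min_{\partial\mathcal B}F_t-\min_{\mathcal B'}F_t$ is continuous, and $\varphi(0)\ge0$. Whenever $\varphi(t)\ge0$, the minimum of $F_t$ over $\mathcal B$ is attained at an interior point, so it is global by convexity. By Step 1 it is attained in $\mathcal B'$ and not on $\partial\mathcal B$, whence $\varphi(t)>0$. Thus $\varphi$ has no zero, and $\varphi(1)>0$. The set of minimizers of $F_1$ is therefore a convex set that meets $\mathcal B'$ and avoids $\partial\mathcal B$. It must lie in $\mathcal B$.

\smallskip
Both assertions now follow from Step 1, as $\kappa(\lambda+2\delta)\le2\kappa(1+8/\alpha)\delta$.
\end{proof}

\subsection{Density Estimation}

We first read off two facts about $\kappa_H$ from \eqref{eq:form}. The $\Theta$ block of $H_0$ is $2\Sigma_0\otimes S_{xx}$, and its Schur complement is $\Sigma_0\otimes\Sigma_0$. So the $\Theta$ block of $H_0^{-1}$ dominates $\Lambda_0\otimes S_{xx}^{-1}/2$, and the $\Lambda$ block is $\Lambda_0\otimes\Lambda_0$. Comparing diagonal entries gives
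\begin{equation}\label{eq:kappa}
\mn{S_{xx}^{-1}}_2\le\tr S_{xx}^{-1}\le2d\kappa_H/C_L,\qquad
\kappa_HC_\sigma\ge\Lambda_{0,11}^2\Sigma_{0,11}\ge C_L .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Put $\omega=\sqrt{pL/n}\le1/\sqrt{1000}$. Let $\check B=S_{xx}^{-1}S_{xy}$ and $\check\Sigma=S_{yy}-\check B^TS_{xx}\check B$ be the least squares estimates. Given $X$, the matrix $n\Lambda_0^{1/2}\check\Sigma\Lambda_0^{1/2}$ is distributed as $U^TU$ for a standard Gaussian $(n-d)\times p$ matrix $U$. With probability at least $1-2e^{-t^2/2}$, all singular values of $U$ are within $\sqrt p+t$ of $\sqrt{n-d}$ \citep[Theorem II.13]{davidson}. Take $t=2\sqrt L$. The singular values of $U/\sqrt n$ are then within $3\omega+d/n$ of $1$, so for large $n$
\begin{equation}\label{eq:wishart}
\mn{\Lambda_0^{1/2}(\check\Sigma-\Sigma_0)\Lambda_0^{1/2}}_2\le9\omega<0.3 .
\end{equation}
We work on the event where \eqref{eq:wishart} and Lemma \ref{lem:noise} hold, which has probability at least $1-\pi_\tau/2$. There $l_2=-\log|\Lambda|+\ip{\check\Sigma+(B-\check B)^TS_{xx}(B-\check B)}\Lambda$ has compact sublevel sets, so $\hat\Gamma$ exists.

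Let $\DL=\hat\Lambda-\Lambda_0$, let $a_1,\dots,a_p$ be the eigenvalues of $\Sigma_0^{1/2}\hat\Lambda\Sigma_0^{1/2}$, and put
\[
K=\ip{\Sigma_0-\hat\Sigma}{\DL}=\sum_ik_i,\qquad k_i=(a_i-1)^2/a_i .
\]
This is the loss that \citet{huang} consider for the graphical lasso. From $(a_i-1)^2\le k_i+k_i|a_i-1|$ we get
\begin{equation}\label{eq:scalar}
|a_i-1|\le\sqrt{k_i}+k_i,\qquad\text{and hence}\qquad \mn{\DL}_2\le C_U(\sqrt K+K).
\end{equation}
The formula for the KL divergence between Gaussians gives
\begin{equation}\label{eq:skl}
2\SKL\le K+C_m\big(\mn{\hat\Lambda}_2+\mn{\Lambda_0}_2\big)\mn{\hat B-B_0}_F^2
\le K+3C_mC_U(1+K)\mn{\hat B-B_0}_F^2 .
\end{equation}
To bound the right side, solve the stationarity equations \eqref{eq:grad} and \eqref{eq:kkt}:
\begin{equation}\label{eq:solved}
\hat B=\check B+\tfrac12S_{xx}^{-1}A_\Theta,\qquad \hat\Sigma=\check\Sigma+A_\Lambda+Q,\qquad
Q=\check B^TS_{xx}\check B-\hat B^TS_{xx}\hat B .
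\end{equation}

\smallskip\noindent\emph{The mean.} We have $\check B-B_0=S_{xx}^{-1}W_x$, and the $pd$ entries of $W_x$ and of $A_\Theta$ are $\cO(\sqrt{L/n})$. By \eqref{eq:kappa} and \eqref{eq:solved}, both $\mn{\check B-B_0}_F$ and $\mn{\hat B-B_0}_F$ are $\cO(\omega)$.

\smallskip\noindent\emph{The covariance.} Let $A_0$ have zero diagonal and off-diagonal entries $\lambda_2\operatorname{sign}(\Lambda_{0,ij})$. It is a subgradient of the penalty at $\Lambda_0$, so $\ip{A_\Lambda-A_0}{\DL}\ge0$. With $N=\Lambda_0^{1/2}(\check\Sigma-\Sigma_0+A_0)\Lambda_0^{1/2}$, \eqref{eq:solved} yields
\begin{equation}\label{eq:basic}
K\le-\ip N{\Sigma_0^{1/2}\DL\Sigma_0^{1/2}}-\ip Q{\DL}.
\end{equation}
In an orthonormal eigenbasis of $\Sigma_0^{1/2}\hat\Lambda\Sigma_0^{1/2}$ the first term is $-\sum_iN_{ii}(a_i-1)$. By \eqref{eq:scalar} and the Cauchy-Schwarz inequality it is at most $\mn N_F\sqrt K+\mn N_2K$. Condition \eqref{eq:n2} gives $L=\cO(\log n)$ and $\gamma\lambda=\cO((L/n)^{1/4})\to0$. So by \eqref{eq:wishart}, for large $n$,
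\[
\mn N_2\le9\omega+C_U\gamma\lambda\le\tfrac12,\qquad \mn N_F\le9\omega\sqrt p+C_Up\lambda=\cO(\omega\sqrt p).
\]
For the second term, \eqref{eq:solved} shows that $\ip QW=-\tfrac12\ip{A_\Theta}{(\hat B+\check B)W}$ for every symmetric $W$. Since $\mn{B_0}_F\le C_\Theta\sqrt{pd}/C_L$, we get
\[
|\ip QW|\le m\mn W_2,\qquad m=\tfrac12\mn{A_\Theta}_F\mn{\hat B+\check B}_F=\cO(\omega\sqrt p).
\]
Taking $W=\hat\Lambda$ in the same identity gives
\[
\ip Q{\hat\Lambda}=\ip{A_\Theta}{\hat\Theta}+\tfrac14\ip{A_\Theta^TS_{xx}^{-1}A_\Theta}{\hat\Lambda}\ge0,
\]
so $-\ip Q{\DL}\le\ip Q{\Lambda_0}\le mC_U$. Together with \eqref{eq:scalar}, this shows that
\[
-\ip Q{\DL}\le mC_U\min\{1,\sqrt K+K\}\le2mC_U\sqrt K .
\]
Now \eqref{eq:basic} reads $K\le K/2+\cO(\omega\sqrt p)\sqrt K$, so $K=\cO(p\omega^2)$. As $\omega\le1$, \eqref{eq:skl} gives $\SKL=\cO(p\omega^2)=\cO(n^{-1}p^2\log pd)$.
\end{proof}

The spline rate that LLW quote from \citet{gu} holds in probability. To obtain the explicit probability in Theorem \ref{thm:3}, we prove the next lemma by a standard local Rademacher argument \citep{bartlett}.

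\begin{lemma}[Spline error]\label{lem:spline}
Let Assumptions \ref{a5} and \ref{a6} hold, let $0<\lambda_1\le1$, and put $u^2=(\lambda_1^{-1/s}+L)/n+\lambda_1^q$. Then $(V+\lambda_1J)(\hat\eta-\eta_0)=\cO(u^2)$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
Write $\norm h^2=(V+\lambda_1J)(h)=\sum(1+\lambda_1\rho_\nu)h_\nu^2$ and $\psi_h=e^{-\eta_0}(e^{-h}-1)$. Let $P$ and $P_n$ denote the true and empirical means over $\bm X$. Since $f_0=e^{\eta_0}\rho$, \eqref{eq:spline} gives
\begin{equation}\label{eq:excess}
F(\eta_0+h)-F(\eta_0)=\int(e^{-h}-1+h)\rho+\frac{\lambda_1}2J(h)+\lambda_1J(\eta_0,h)-(P-P_n)\psi_h .
\end{equation}
Let $h$ range over $\mathcal C=\{h\in\mathcal H:|h|\le b,\ \norm h\le R\}$, and let $C$ denote constants independent of $R$. The first two terms of \eqref{eq:excess} sum to at least $e^{-b}\norm h^2/2$. By the Cauchy-Schwarz inequality and $x^2/(1+x)\le x^q$, the third has absolute value at most $R(\lambda_1^q\sum\rho_\nu^q\eta_{\nu,0}^2)^{1/2}\le CRu$.

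For the last term we use two general inequalities. Let $\sigma_i$ be independent random signs. If the functions $\psi$ in a class satisfy $|\psi|\le c$ and $\operatorname{Var}\psi\le v$, then with probability at least $1-e^{-L}$,
\[
\sup_\psi(P-P_n)\psi\le4\,\mathrm E\sup_\psi\frac1n\sum_i\sigma_i\psi(\bm X_i)+\sqrt{\frac{2vL}n}+\frac{8cL}{3n}
\]
\citep[Theorem 2.1]{bartlett}. If the maps $\chi_i$ are $c$-Lipschitz and vanish at $0$, then $\mathrm E\sup_z|\sum\sigma_i\chi_i(z_i)|\le2c\,\mathrm E\sup_z|\sum\sigma_iz_i|$ over any bounded set of vectors $z$ \citep[Theorem 4.12]{ledoux}.

On $\mathcal C$, the value $\psi_h(\bx)$ is an $e^b$-Lipschitz function of $e^{-\eta_0(\bx)}h(\bx)$ that vanishes at $0$. Also $P(e^{-\eta_0}h)^2\le C_\eta V(h)$ for every $h$, including $h=\phi_\nu$. Hence $|\psi_h|\le C$ and $\operatorname{Var}\psi_h\le CR^2$. Contraction, followed by the Cauchy-Schwarz inequality in the coefficients $h_\nu$, gives
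\[
\mathrm E\sup_{\mathcal C}\frac1n\sum_i\sigma_i\psi_h(\bm X_i)
\le2e^bR\Big(\frac{C_\eta}n\sum_\nu\frac1{1+\lambda_1\rho_\nu}\Big)^{1/2}\le CRu .
\]
The last step holds because the series is at most $C+\int_0^\infty(1+\lambda_1\beta x^s)^{-1}dx=\cO(\lambda_1^{-1/s})$.

Thus, with probability at least $1-e^{-L}$, the difference \eqref{eq:excess} is at least $e^{-b}R^2/2-C(Ru+u^2)$ for all $h\in\mathcal C$ with $\norm h=R$. Take $R$ to be a constant multiple of $u$ large enough to make this positive. If $\norm{\hat\eta-\eta_0}>R$, then $h=R(\hat\eta-\eta_0)/\norm{\hat\eta-\eta_0}$ is such a function. But convexity gives $F(\eta_0+h)\le F(\eta_0)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Add the bounds of Theorem \ref{thm:2} and Lemma \ref{lem:spline}. The term $L/n$ is absorbed by $n^{-1}p^2\log pd$, and the failure probability is at most $\pi_\tau/2+e^{-L}<\pi_\tau$.
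\end{proof}

\section{Comparison with the Printed Form of Theorem 1}\label{app:examples}

Put $C_X^\star=\max\{C_X^2,1\}$. LLW take $C_0=\sqrt{3200}\,C_\sigma C_X^\star$ and $\lambda=8\delta/\alpha$. For $n$ above a threshold determined by the parameters, they assert that with probability greater than $1-\pi_\tau$,
\begin{equation}\label{eq:printed}
\hat\Gamma_{\bar S}=0\qquad\text{and}\qquad\norm{\hat\Gamma-\Gamma_0}_\infty\le2\kappa_H(\lambda+\delta).
\end{equation}

\subsection{Three Counterexamples}

Take $p=2$, $\tau=5$, $\Lambda_0=I$ and $\Theta_0=\theta(\bm1,\bm0)$ with $\theta>0$. Take a design with $S_{xx}^{-1}=I+\bm1\bm1^T$. By \eqref{eq:H} we have $H_{0,\bar SS}=0$, so Assumptions \ref{a1}--\ref{a3} hold with $\alpha=1/2$. Here $\pi_\tau\le3/16$ and $C_\sigma=C_X^\star=1$, and $\sqrt n\lambda$ depends only on $d$. If $\hat\Gamma_{\bar S}=0$, then $\hat\Sigma$ is diagonal and the second column of $\hat B$ vanishes. In that case \eqref{eq:kkt} forces
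\begin{equation}\label{eq:necessary}
2|(S_{xy})_{12}|\le\lambda_3,\qquad |(S_{yy})_{12}|\le\lambda_2 .
\end{equation}

\smallskip\noindent\emph{(a) The ratio $r$ must be restricted.} Let $d=\theta=1$ and $\lambda_3=r\lambda$. Then $\sqrt n(S_{xy})_{12}\sim\mathrm N(0,1/2)$. For a small fixed $r>0$, the first inequality in \eqref{eq:necessary} has probability below $1/2$ for every $n$.

\smallskip\noindent\emph{(b) The penalty must depend on the conditional mean.} Let $d=r=1$. Given the first column of $Y$, the variable $\sqrt n(S_{yy})_{12}$ is centered Gaussian with variance $(S_{yy})_{11}$. This variance tends to $1+\theta^2/2$ in probability. For a large fixed $\theta$, the second inequality in \eqref{eq:necessary} has probability below $1/2$ for all large $n$. The cause is the term $B_0^TW_x+W_x^TB_0$ of the gradient, which Lemma 1 of LLW does not account for.

\smallskip\noindent\emph{(c) The constant $\kappa$ cannot be replaced by $\kappa_H$.} Let $d=40$ and $\theta=r=1$. View $H_0^{-1}$ as the covariance of a Gaussian $\Delta$. By \eqref{eq:form}, $\DL$ and $\Psi$ are then independent, and their entries have variance at most $1$. Since $(\DT)_{kj}=\Psi_{kj}+(\DL)_{1j}$, it follows that $\kappa_H\le2$.

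Now let $\Delta=\hat\Gamma-\Gamma_0$ and suppose that \eqref{eq:printed} holds. Then $\norm\Psi_\infty\le2\norm\Delta_\infty\le9\lambda$. For large $n$, the first column of $\hat\Theta$ is positive and $\hat\Lambda_{11}>0.9$. By \eqref{eq:blocks} with $g_\Theta=-A_\Theta-2W_x$, the first column of $-\Psi$ is $\hat\Lambda_{11}(I+\bm1\bm1^T)(\lambda\bm1/2+\bm w)$, where $\bm w$ is the first column of $W_x$. On the event of Lemma \ref{lem:noise} we have $\norm{\bm w}_\infty\le\lambda/4$, so these entries exceed $0.9\cdot41\lambda/4>9\lambda$. Hence \eqref{eq:printed} has probability at most $3\pi_\tau/8$.

\subsection{Recovery of the Printed Constants}

The value of $C_0$ chosen by LLW is admissible in Theorem \ref{thm:1} whenever $\max\{C_X,C_\mu\}\le12\sqrt{C_\sigma}\,C_X^\star$. For $r\ge1-\alpha/2$ we then obtain their penalty, error bound and probability, with $\kappa$ in place of $\kappa_H$, and with half their signal threshold.

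To compare sample sizes, read their constants as operator norms and take $\kappa_\Sigma,\kappa_\Theta,C_X\ge1$, as the proof of their Lemma 3 implicitly does. With $c=\kappa_\Sigma^2\kappa_\Theta^2C_X^2$, their condition entails
\[
n\ge12800\,(412\,c\,C_\sigma\kappa)^2\gamma^4(1+8/\alpha)^4L .
\]
We have $C_RC_X^\star\le2c$. Also, by \eqref{eq:form}, the diagonal entry of $H_0$ at $\Lambda_{11}$ is at most $C_\sigma^2+2C_\sigma C_\mu^2\le3cC_\sigma$, so $3cC_\sigma\kappa\ge1$. Their condition therefore implies \eqref{eq:n1}.

\end{document}
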